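# On the Complexity of Training Dynamics of Infinitely Wide Neural Networks and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Nguyen and Weng [7] describe the training of an infinitely wide neural network (NN) by the gradient flow of a kernel machine (KM). They list five losses for which this applies, including the hinge loss of the support vector machine (SVM). Under the squared loss, the model at any time is given by a matrix exponential. We ask whether the other four flows can also be evaluated without following them, and we answer this for each one. For the Neural Tangent Kernel (NTK) of a two-layer ReLU network, $p$ bits of a prediction at a polynomially bounded time can be computed in polynomial time under the squared and logistic losses. Under the hinge, squared hinge and $\varepsilon$-insensitive losses, deciding the predicted label is PSPACE-complete, although the minimizer solves a convex quadratic program. For the hinge loss this holds at time $1$, with unit-norm data and constant hyperparameters, and for ReLU NTKs of every depth. We further show that (i) a predicted label can change exponentially many times before time $1$; (ii) the implicit bias of unregularized hinge-loss training is PSPACE-hard to evaluate; (iii) gradient flow is PSPACE-hard even for smooth strongly convex objectives of condition number at most $12$.

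## 1 Introduction

Much of the appeal of the NTK [12] is that it makes training solvable. Under the squared loss, an infinitely wide NN obeys a linear differential equation, so one can jump to any time without visiting the earlier ones [12, 15].

Chen et al. [7] carry the kernel description over to the soft margin SVM and other $\ell_2$ regularized KMs. Their Theorem 3.1 writes the SVM at time $T$ as

$$
g_T(x)=e^{-T}\Big(g_0(x)+C\int_0^T e^t\sum_{i=1}^n \mathbb 1\big(y_ig_t(x_i)<1\big)\,y_iK(x,x_i)\,dt\Big).
$$

This is explicit once we know which samples violate the margin at each time. Their analysis supposes that this set eventually stops changing, and does not examine the earlier changes. How complicated can they be? *Can the model at time $T$ be computed as efficiently as the SVM it converges to?*

One might expect so. The objective is strongly convex, any two trajectories approach each other exponentially fast, and there is no step size or sample order to exploit. We show that the answer is nevertheless no, unless P = PSPACE. Our contributions are the following.

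- The SVM flow on $n$ samples has $2^{\Theta(n)}$ phases in the worst case, and the label of one test point can change $2^{\Omega(n)}$ times before time $1$.
- Predicting the label at time $1$ is PSPACE-complete for a class of kernels that contains the ReLU NTKs and the Gaussian kernel. Without regularization, the same holds for the final classifier on separable data.
- Hardness persists for the smooth 2-norm soft margin SVM. Together with matching algorithms, this classifies every loss in [7, Table 1].

## 2 Related Works and Background

### 2.1 Related Works

**Complexity of optimization trajectories.** The closest result is that of Chatziafratis, Roughgarden and Wang [6], who prove that predicting *online* gradient descent for a soft margin SVM is PSPACE-hard. Their computation is driven by discrete updates on a prescribed sequence of samples, over exponentially many passes. Our flow is full-batch, continuous and contractive, and runs for one unit of time. The works [8, 21] study gradient descent on general objectives given by circuits, and [1, 9] prove PSPACE-hardness for simplex paths. Gärtner, Jaggi and Maria [10] show that the SVM *regularization* path can have exponentially many bends. Each point of that path is still computable in polynomial time [14], so a long path alone does not imply hardness.

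**Complexity of differential equations.** Kawamura [13] proves that Lipschitz differential equations can have PSPACE-complete solutions. His vector field is a general polynomial-time function that encodes the computation. We borrow two of his ideas: evaluating a quantified formula by a feedforward system on separated scales, and clearing a register by repeating its input with the opposite sign. Our task is to obtain such a system, including its clock, from a convex loss and one symmetric Gram matrix. We know of no earlier hardness result for the gradient flow of a strongly convex function. Our positive result uses the classical Taylor method [17].

**Implicit bias and early stopping.** For the squared loss, early stopping is closely related to ridge regression [2]. For the logistic loss on separable data, gradient descent converges in direction to the hard margin SVM [19]. Subgradient descent on the hinge loss also reaches it when the regularization is gradually removed [16]. We treat the hinge loss with fixed or zero regularization.

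### 2.2 Kernel Machines and Gradient Flow

We write $u_+=\max(0,u)$, and $\|A\|_\infty$ for the largest absolute row sum of a matrix. Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Given samples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, set

$$
L(\beta)=\frac\lambda2\|\beta\|^2+C\sum_{i=1}^n\ell\big(y_i\langle\beta,\Phi(x_i)\rangle\big), \tag{1}
$$

where $\ell$ is a loss from Table 1 below. The tube width $\varepsilon\in(0,1)$ is a fixed rational.

The *flow* is the locally Lipschitz curve with $\beta_0=0$ and $\dot\beta_t\in-\partial L(\beta_t)$ for almost every $t$. It exists, is unique, satisfies $\frac{d}{dt}L=-\|\dot\beta\|^2$, and is nonexpansive in its initial point [5]. It is also the small-step limit of the subgradient descent in [7] (Appendix D.1). We write $g_t(x)=\langle\beta_t,\Phi(x)\rangle$.

Put $Q_{ij}=y_iy_jK(x_i,x_j)$ and $v_i=y_iK(x,x_i)$. Any solution of

$$
\dot a_i\in-\lambda a_i-C\,\partial\ell\big((Qa)_i\big),\qquad a(0)=0, \tag{2}
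$$

yields the flow through $\beta_t=\sum_ia_i(t)y_i\Phi(x_i)$. Then $(Qa)_i$ is the margin of sample $i$, and $g_t(x)=v^\top a(t)$.

### 2.3 Tangent Kernels

By an infinitely wide NN we mean the flow above with $K$ an NTK. No finite-width estimate is used. Up to a factor $1/d$, the two-layer ReLU NTK of [7, Section 4.2] is

$$
\Theta(x,x')=\frac{\|x\|\|x'\|}{2\pi}\Big(2u(\pi-\arccos u)+\sqrt{1-u^2}\Big),\qquad u=\frac{\langle x,x'\rangle}{\|x\|\|x'\|}.
$$

**Definition 2.1 (Admissible kernel).** A kernel $K(x,x')=\kappa(\langle x,x'\rangle)$ on unit vectors is *admissible* if $\kappa(u)=\sum_k\kappa_ku^k$ with summable $\kappa_k\ge0$ and $\kappa_1>0$, and $\kappa$ is polynomial-time computable on $[-1,1]$ in the sense of [13, Section 2.1].

The linear kernel, the Gaussian kernel, and the NTK of a fully connected ReLU network of any fixed depth are admissible.

**Remark 2.1 (Mirroring).** Suppose $K(-x,-x')=K(x,x')$, and add the sample $(-x_i,-y_i)$ for every $i$. Giving both members of each pair the same coefficient in (2) shows that $g_t$ equals the model trained on the original samples with the kernel $K(x,x')-K(x,-x')$. For $\Theta$ this kernel is exactly $\langle x,x'\rangle$, because $\arccos u+\arccos(-u)=\pi$ (compare [3]).

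### 2.4 The Prediction Problem

**Definition 2.2 (PREDICT).** Fix $\ell$ and $K$. An instance consists of rational samples, a rational test point $x$, rationals $\lambda\ge0$ and $C,T>0$, and an integer $p$ in unary. The numbers $\lambda,C,T$ and the norms of all points are at most $p$. Given the promise $|g_T(x)|\ge2^{-p}$, decide whether $g_T(x)>0$.

The dimension is part of the input. The bound $p$ excludes hardness caused by exponentially long training or exponentially large data.

Our reductions start from a 3-CNF formula $\varphi(b_1,\dots,b_N)$. Define

$$
\varphi_0=\neg\varphi,\qquad \varphi_k(b_{k+1},\dots,b_N)=\exists b_k\ \neg\varphi_{k-1}(b_k,\dots,b_N). \tag{3}
$$

For odd $N$ we have $\varphi_N=\exists b_N\forall b_{N-1}\cdots\exists b_1\,\varphi$, so deciding $\varphi_N$ is PSPACE-complete [20].

## 3 Main Theoretical Results

Section 3.1 counts the phases of the SVM flow. Section 3.2 shows that they cannot be skipped, and Section 3.3 extends the hardness to a smooth loss. Section 3.4 completes the classification.

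### 3.1 Dynamics of Soft Margin SVM

For the hinge loss, a *phase* is a maximal interval on which $\dot\beta+\lambda\beta$ is constant. Let $D(\alpha)=\lambda\mathbf 1^\top\alpha-\frac12\alpha^\top Q\alpha$. For $\lambda=1$ this is the dual objective of the SVM.

**Proposition 3.1 (Finitely many phases).** *There are times $0=t_0<\dots<t_m=\infty$ with $m\le3^n$, and vectors $\alpha^k\in[0,C]^n$, such that $\dot a=-\lambda a+\alpha^k$ on $(t_{k-1},t_k)$ defines a solution of (2). The values $D(\alpha^k)$ strictly increase, and $\alpha^m$ maximizes $D$ on $[0,C]^n$.*

The proof is in Appendix A.1. It is a variant of the classical finiteness argument for steepest descent on polyhedral functions [11]. It justifies the stabilization supposed in [7], once samples lying on the margin are allowed fractional coefficients. The exponential bound cannot be avoided.

**Theorem 3.2 (Exponentially many label changes).** *For every admissible kernel there is a constant $C$ with the following property. For $\lambda\in\{0,1\}$ and every $N$, there are $O(N)$ unit-norm samples and a unit-norm test point $x$ such that, under the hinge loss, $g_t(x)$ changes sign at least $2^N$ times in $0<t<1$.*

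The proof is in Appendix B. Since $e^{\lambda t}g_t(x)$ is monotone on each phase, the worst-case number of phases is $2^{\Theta(n)}$. Under the squared loss, $g_t(x)$ is a combination of at most $n+1$ real exponentials and changes sign at most $n$ times.

### 3.2 Hardness for Soft Margin Loss

**Theorem 3.3 (Hardness at time one).** *For every admissible kernel there is a constant $C$ such that PREDICT for the hinge loss is PSPACE-hard with this $C$, unit-norm points, $T=1$, and either $\lambda=0$ or $\lambda=1$. For $\lambda=0$, the hard instances reach zero loss before time $1$, so $g_1=g_\infty$. The hardness also holds for the $\varepsilon$-insensitive loss, with $(1-\varepsilon)C$ in place of $C$.*

See Appendix B for the proof. The key observation is that a sample on the margin acts as a ratchet. At $\lambda=0$ its coefficient grows just enough to keep its margin at least $1$, and it never shrinks. The coefficient therefore records the *running maximum* of the pressure from the other samples. Two running maxima double the frequency of a clock, and one more evaluates a quantifier. Although $Q$ is symmetric, placing successive samples on smaller and smaller scales makes their influence effectively one-way.

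The hardness does not come from ill-conditioning. The underlying Gram matrices, which the linear kernel realizes directly, have condition number below $7$ for $\lambda=1$ and below $1.03$ for $\lambda=0$.

### 3.3 Hardness for a Smooth Loss

The ratchet relies on the jump in the derivative of the hinge loss. The squared hinge loss has no such jump, but it is just as hard.

**Theorem 3.4 (Hardness of the 2-norm soft margin SVM).** *For the squared hinge loss, PREDICT is PSPACE-hard for the linear kernel and for $\Theta$, with $\lambda=1$, $C=\frac12$ and points of norm at most $3$. For the linear kernel, the hard objectives are $1$-strongly convex with $12$-Lipschitz gradient.*

The proof is in Appendix C. Here $T$ is polynomial in $n$. The samples that carry out the computation first settle exponentially close to the margin. During a short window they then act as integrators of ReLU signals. On the same objectives, gradient descent with step $1/12$ finds $p$ bits of the minimizer in $O(p+\log n)$ steps.

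### 3.4 General Loss Functions

**Theorem 3.5 (Classification).** *Let $K$ be $\Theta$ or the linear kernel. For the squared and logistic losses, $g_T(x)$ can be computed within $2^{-p}$ in polynomial time. For the hinge, squared hinge and $\varepsilon$-insensitive losses, PREDICT is PSPACE-complete.*

The lower bounds are Theorems 3.3 and 3.4. The upper bounds are proved in Appendix D and also hold for all admissible kernels.

**Table 1:** Complexity of PREDICT for the KMs of [7, Table 1], with $u=y\,g(x)$.

| Loss $\ell(u)$ | Kernel machine | Complexity |
|---|---|---|
| $(1-u)^2$ | Kernel (ridge) regression | P |
| $\log(1+e^{-u})$ | Logistic regression | P |
| $(1-u)_+$ | Soft margin SVM | PSPACE-complete |
| $(1-u)_+^2$ | 2-norm soft margin SVM | PSPACE-complete |
| $(\lvert1-u\rvert-\varepsilon)_+$ | Support vector regression | PSPACE-complete |

## 4 Discussion

### 4.1 Implicit Bias and Early Stopping

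On separable data, letting $t\to\infty$ and then $\lambda\to0$ gives the hard margin SVM. Setting $\lambda=0$ first gives a zero-loss classifier that may be different. It is natural to look for an optimization problem that characterizes it. Theorem 3.3 shows that no tractable one exists.

**Corollary 4.1.** *For any admissible kernel, it is PSPACE-hard to decide the label that the limit of unregularized hinge-loss flow on separable data assigns to a test point.*

Unless P = PSPACE, this classifier cannot be efficiently recovered from any convex quadratic program that is constructed from the data in polynomial time. Unless NP = PSPACE, its labels do not even have short, efficiently checkable certificates, of the kind that optimality conditions provide for the SVM. The same statements apply to the regularized SVM stopped at time $1$.

### 4.2 The Role of Accuracy

The outputs on our hard instances are exponentially small, and this is necessary. Subgradient descent computes $g_T(x)$ within $\gamma$ in time polynomial in the input size and $1/\gamma$ (Appendix D.1). Theorem 3.5 determines when $1/\gamma$ can be improved to $\log(1/\gamma)$, which is what a closed form such as the matrix exponential offers. All our lower bounds are worst-case statements.

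## 5 Conclusion and Future Works

Among the five KMs that [7] associates with infinitely wide NNs, the three support vector methods have PSPACE-complete training dynamics and the other two have polynomial-time dynamics. Strong convexity and good conditioning make the endpoint of training easy to compute, but not the trajectory. Two questions remain. One is whether a small random perturbation of the data makes the expected number of phases polynomial. The other is whether Theorem 3.4 holds at constant time and for every admissible kernel.

# Appendices

## A Basic Properties of the Flow

### A.1 Proof of Proposition 3.1

Put $\alpha=\dot a+\lambda a$ and $\zeta=e^{\lambda t}(Qa-\mathbf 1)$. Let $\mathcal F(\zeta)$ be the face of $[0,C]^n$ on which $\alpha_i=C$ if $\zeta_i<0$, and $\alpha_i=0$ if $\zeta_i>0$. Then (2) says that $\alpha\in\mathcal F(\zeta)$, and

$$
\dot\zeta=e^{\lambda t}(Q\alpha-\lambda\mathbf 1)=-e^{\lambda t}\nabla D(\alpha).
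$$

At time $t_{k-1}$, choose a maximizer $\alpha^k$ of $D$ on the current face and continue with $\alpha=\alpha^k$. For each $i$ with $\zeta_i(t_{k-1})=0$, optimality gives

$$
\partial_iD(\alpha^k)>0\Rightarrow\alpha^k_i=C,\qquad \partial_iD(\alpha^k)<0\Rightarrow\alpha_i^k=0. \tag{4}
$$

The other coordinates of $\zeta$ keep their signs for a while. Hence $\alpha^k\in\mathcal F(\zeta(t))$ on an interval of positive length. Let $t_k$ be the end of the longest such interval.

If $t_k<\infty$, then $\alpha^k\in\mathcal F(\zeta(t_k))$, because this condition is closed in $\zeta$. It is not a maximizer on that face, since otherwise the interval could be extended. So $D(\alpha^{k+1})>D(\alpha^k)$, and none of the $3^n$ faces is used twice.

On the last, infinite interval, $\partial_iD>0$ forces $\zeta_i\to-\infty$, and $\partial_iD<0$ forces $\zeta_i\to+\infty$. So (4) holds for all $i$, which is optimality on $[0,C]^n$. ∎

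### A.2 Stability

**Lemma A.1.** *Consider two instances with the same loss, labels, $\lambda$, $C$ and $T$, bounded by $p$ as in Definition 2.2. Suppose their kernel matrices on the $n+1$ points differ entrywise by at most $\gamma\le1$. Then their outputs at these points differ by at most $\mathrm{poly}(n,p)\,\gamma^{1/4}$ on $[0,T]$.*

*Proof.* Take as features the columns of the positive semidefinite square roots of the two matrices. They differ by at most $\sqrt{(n+1)\gamma}$, since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [4, Theorem X.1.1].

Both flows satisfy $\|\beta_t\|^2\le t\int_0^t\|\dot\beta\|^2\le TL(0)$. On this ball the objectives $L$ and $\tilde L$ differ by at most $\mathrm{poly}(n,p)\sqrt\gamma$. The two subgradient inequalities give

$$
\frac{d}{dt}\frac12\|\beta-\tilde\beta\|^2\le L(\tilde\beta)-L(\beta)+\tilde L(\beta)-\tilde L(\tilde\beta)\le\mathrm{poly}(n,p)\sqrt\gamma .
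$$

Integrating proves the claim. ∎

## B Proofs of Theorems 3.2 and 3.3

### B.1 Running Maxima Evaluate Quantified Formulas

For a continuous function $U$, let $R[U](s)=\max_{0\le s'\le s}U(s')_+$. The map $R$ is $1$-Lipschitz in the supremum norm. A *cascade* with horizon $S$ is a system

$$
F_1=\min(s,1),\quad F_2=\min(s,S+1),\quad F_i=R\Big[\sum_{j<i}A_{ij}F_j\Big]\quad(3\le i\le n). \tag{5}
$$

Here $A$ is rational and strictly lower triangular, and its first two rows are zero.

**Lemma B.1.** *Let $S=2^N$.*

*(a) There are a cascade with $n=2N+4$ and a rational vector $\rho$ such that $\rho^\top F(1+j/2)=(-1)^{j+1}/4$ for $j=0,\dots,2S$.*

*(b) From $\varphi$ one can compute in polynomial time a cascade and a rational $\rho$ such that, for all $s\ge S+1$, we have $\rho^\top F(s)\ge\frac12$ if $\varphi_N$ is true and $\rho^\top F(s)\le-\frac12$ otherwise.*

*Proof.* We first build functions of $r\in[0,S]$ from $1$ and $r$, using linear combinations and $R$.

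**Clocks.** Let $W_k(r)=\operatorname{dist}(r,2^k\mathbb Z)$, so that $W_{N+1}=r$ on $[0,S]$. With $h=2^{k-1}$, we claim

$$
W_{k-1}=r-R\Big[\frac{r+3W_k}{2}-h\Big]-R\Big[\frac{r-3W_k}{2}\Big]. \tag{6}
$$

Consider the period $[2jh,2(j+1)h]$. The first argument of $R$ rises with slope $2$ from $(j-1)h$ to $(j+1)h$, and then falls to $jh$. The second falls from $jh$ to $(j-1)h$, and then rises with slope $2$ to $(j+1)h$.

Both running maxima enter the period with value $jh$. So the first has slope $2$ in the second quarter of the period, the second has slope $2$ in the fourth quarter, and both are otherwise constant. This proves (6). We obtain $W_N,\dots,W_{-1}$ with two applications of $R$ each. For (a), the output is $W_0-\frac14$.

**Maxima of two values.** Let $V$ be $\Lambda$-Lipschitz with $|V|\le\Lambda$. For $0\le k\le N$ define

$$
M_kV=R[U]-2\Lambda r,\qquad U=V+2\Lambda(r+W_k)-5\Lambda W_{k-1}.
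$$

We claim that, at every positive multiple $r$ of $2^k$,

$$
(M_kV)(r)=\max\{V(r-2^{k-1}),\,V(r)\}. \tag{7}
$$

The function $V+2\Lambda(r+W_k)$ is $5\Lambda$-Lipschitz. So moving to the nearest multiple of $2^{k-1}$ does not decrease $U$, and the maximum of $U$ on $[0,r]$ is attained at such a multiple. At $r-2^{k-1}$ and at $r$, the value of $U$ is the value of $V$ plus $2\Lambda r$, which is at least $2\Lambda r-\Lambda>0$. At earlier multiples it is at most $\Lambda+2\Lambda(r-2^k)\le2\Lambda r-\Lambda$. This proves (7).

The function $M_kV$ satisfies the same hypotheses with $2^{N+4}\Lambda$ in place of $\Lambda$.

**Clauses.** Associate the interval $[j,j+1]$ with the assignment given by $j=\sum_kb_k2^{k-1}$. On it, $(r-W_k)/2$ has slope $b_k$ and $(r+W_k)/2$ has slope $1-b_k$. For a clause $c$, let $H_c$ be $r$ minus the sum of these functions over its three literals. The slope of $H_c$ is $1$ if the assignment violates $c$, and at most $0$ otherwise. By (7),

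$$
\big(M_0(-H_c)+H_c\big)(j+1)=\big(H_c(j+1)-H_c(j+\tfrac12)\big)_+=\tfrac12\,\mathbb 1(c\text{ is violated}).
$$

Set $V_0=2\sum_c\big(M_0(-H_c)+H_c\big)-\frac12$. Then $V_0(j+1)$ lies in $\mathbb Z+\frac12$ and is positive exactly when $\varphi_0$ holds.

**Quantifiers.** Set $V_k=M_k(-V_{k-1})$. On a block $[j2^k,(j+1)2^k]$ the bits $b_{k+1},\dots,b_N$ are fixed, and the two halves have $b_k=0$ and $b_k=1$. By (3), (7) and induction, the value of $V_k$ at the right end of the block lies in $\mathbb Z+\frac12$ and is positive exactly when $\varphi_k$ holds. For (b), the output is $V_N$. All coefficients have polynomial bit length.

**Reduction to the form (5).** Replace $1$ by $F_1$ and $r$ by $F_2-F_1$. By induction $F_i(s)=sF_i(1)$ on $[0,1]$, so every running maximum over $[0,1]$ is attained at $s=1$. On $[1,S+1]$ we therefore recover the functions above with $r=s-1$. After $S+1$ all of them are constant. ∎

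### B.2 A Cascade inside the Hinge Flow

**Lemma B.2.** *Given a cascade and $\rho$, one can compute in polynomial time a rational symmetric matrix $Q$ of order $n+1$ with $\|Q-I\|_\infty\le\frac1{100}$, a rational vector $v$, and a rational $\theta\in(0,\frac1{S+1}]$ with the following properties. For the hinge loss with $\lambda=0$ and $C=1$, the solution of (2) is constant with zero loss for $t\ge2$, its margins never exceed $1+\varepsilon$, and*

$$
|v^\top a(1+\theta s)-\rho^\top F(s)|\le\tfrac18\qquad\text{for all }s\ge0 .
$$

*Proof.* Let $B\ge1$ bound the absolute row and column sums of $A$, and put $B'=4B+S+1$. Let $w_1=w_2=1$, let $w_i=\theta^{i-2}$ for $i\ge3$, and let $d=(1,S+1,0,\dots,0)$. Set

$$
Q_{ij}=Q_{ji}=-A_{ij}\,w_i/w_j\qquad(j<i),
$$

and choose the diagonal so that $Q\mathbf 1=\mathbf 1-\theta d$. The off-diagonal absolute row sums are at most $2B\theta$, so $\|Q-I\|_\infty\le B'\theta$. We require $B'\theta\le\min(\frac1{100},\frac\varepsilon2)$.

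We always have $\dot a\in[0,1]^n$. A margin below $1$ has $\dot a_i=1$, so it increases at rate at least $0.99$. Hence every margin reaches $1$ before time $2$ and never falls below $1$ again. The flow is then at a minimizer and stops. A margin above $1$ has $\dot a_i=0$, so it increases at rate at most $B'\theta$ and stays at most $1+\varepsilon$.

On $[0,1]$ the solution is $a=t\mathbf 1$. For $t=1+\theta s$ define

$$
X_i(s)=\frac{a_i(t)-1}{\theta w_i},\qquad Z_i(s)=\frac{(Qa(t))_i-1}{\theta w_i}.
$$

Substituting the entries of $Q$ gives

$$
Z_i=X_i-d_i-\sum_{j<i}A_{ij}X_j+e_i,\qquad e_i=(Q_{ii}-1)X_i-\sum_{j>i}A_{ji}\frac{w_j^2}{w_i^2}X_j .
$$

Let $E=\sup_{i,s}|e_i(s)|$. Then $E\le B'\theta\sup_{i,s}|X_i(s)|<\infty$.

For $i\le2$ we have $0\le X_i'\le1$. Moreover $X_i'=1$ when $X_i<d_i-E$, and $X_i'=0$ when $X_i>d_i+E$. Thus $|X_i-F_i|\le E$.

For $i\ge3$ we have $Z_i(0)=0$, and so $Z_i\ge0$ throughout. The function $X_i$ starts at $0$, is nondecreasing, and is locally constant where $Z_i>0$. These properties imply Skorokhod's formula [18]:

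$$
X_i=R[X_i-Z_i]=R\Big[\sum_{j<i}A_{ij}X_j-e_i\Big].
$$

Indeed, $X_i\ge R[X_i-Z_i]$ by monotonicity, and equality follows by evaluating $X_i-Z_i$ at the last zero of $Z_i$ in $[0,s]$.

Let $\Delta_i=\sup_s|X_i-F_i|$ and $\Delta=\max_i\Delta_i$. Since $R$ is $1$-Lipschitz, $\Delta_i\le B\max_{j<i}\Delta_j+E$. Also $|F_i|\le B^n(S+1)$. Therefore

$$
\Delta\le(B+1)^nE\le(B+1)^nB'\theta\,\big(\Delta+B^n(S+1)\big).
$$

A choice of $\theta$ with polynomially many bits gives $\|\rho\|_1\Delta\le\frac18$.

Finally, add an index $0$ with $Q_{00}=1$ and no coupling, so that $a_0=\min(t,1)$. Define $v$ by $v^\top a=\sum_{i\ge1}\rho_i(a_i-a_0)/(\theta w_i)$. Then $v^\top a(1+\theta s)=\rho^\top X(s)$. ∎

### B.3 Adding Regularization

For $\lambda=0$ we use the Gram matrix $P=4Q$. Its solution $\bar a(t)=\frac14a(4t)$ stops by time $\frac12$ and satisfies $\bar a_i\le\frac12$.

For $\lambda=1$ we use

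$$
P=\begin{pmatrix}4Q&I\\ I&I\end{pmatrix},\qquad \hat a(t)=e^{-t}\begin{pmatrix}\bar a(\tau)\\ \tau\mathbf 1\end{pmatrix},\qquad\tau=e^t-1 .
$$

Direct computation gives

$$
\frac{d\hat a}{dt}+\hat a=\begin{pmatrix}\bar a'(\tau)\\ \mathbf 1\end{pmatrix},\qquad e^t(P\hat a-\mathbf 1)=\begin{pmatrix}4Q\bar a(\tau)-\mathbf 1\\ \bar a(\tau)-\mathbf 1\end{pmatrix}.
$$

The lower block on the right is negative, and the upper block has the signs of the unregularized flow. So $\hat a$ solves (2) for $P$ with $\lambda=C=1$. We pad $v$ with zeros.

In both cases $P\succeq\frac12I$ and $\|P\|_\infty\le6$. For $\lambda=1$ this follows because the eigenvalues are within $0.04$ of $(5\pm\sqrt{13})/2$. In both cases the output is a positive multiple of the output in Lemma B.2, at a rescaled time that passes $2$ before $t=1$.

### B.4 Realization by an Admissible Kernel

Let $\bar\kappa(u)=\kappa(u)-\kappa(-u)$. This function is odd, satisfies $\bar\kappa'\ge2\kappa_1$, and equals $2\kappa_1u+O(u^3)$ near $0$. Fix an integer $c\ge4\bar\kappa(1)$ and set $C=1/c$. For a large integer $M$, define a symmetric matrix $G$ by

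$$
M\bar\kappa(G_{ij})=cP_{ij}\quad(i\ne j),\qquad \bar\kappa(1)+(M-1)\bar\kappa(G_{ii})=cP_{ii}. \tag{8}
$$

Each entry of $2\kappa_1MG$ is $1+O(1/M)$ times the corresponding entry of $cP-\bar\kappa(1)I$, with a constant depending only on the kernel. The latter matrix is at least $\frac c4I$ and has absolute row sums at most $7c$. So we can fix $M$, depending only on the kernel, such that $2\kappa_1MG\succeq\frac c8I$ and $G_{ii}\le\frac12$.

Take vectors $h_i$ with Gram matrix $G$. Take $h$ in their span with $\bar\kappa(\langle h,h_i\rangle)=\omega v_i$, where $\omega=2^{-\mathrm{poly}}$ is small enough that $\|h\|\le\frac12$. Using new orthonormal directions $e_{ik}$ and $e_*$, define the unit vectors

$$
x_{ik}=h_i+\sqrt{1-G_{ii}}\;e_{ik}\quad(1\le k\le M),\qquad x=h+\sqrt{1-\|h\|^2}\;e_* .
$$

Train on the samples $(x_{ik},1)$ and $(-x_{ik},-1)$. Let $a$ be the solution for $P$ from Appendix B.3, and give each sample $\pm x_{ik}$ the coefficient $a_i/c$. By (8), its margin is $(Pa)_i$. So these coefficients solve (2) with $C=1/c$, and

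$$
g_t(x)=\frac{M\omega}{c}\,v^\top a(t).
$$

With the cascade of Lemma B.1(a), this proves Theorem 3.2. With that of Lemma B.1(b), it gives $|g_1(x)|\ge2^{-\mathrm{poly}}$, and $g_1(x)>0$ exactly when $\varphi_N$ is true.

For the $\varepsilon$-insensitive loss, multiply all coefficients and $C$ by $1-\varepsilon$. The margins then stay below $1+\varepsilon$, where this loss equals $(1-\varepsilon-u)_+$. So the scaled coefficients solve (2) for it.

### B.5 Rounding

All vectors above can be computed to $q$ bits in time polynomial in $q$ and the size of $\varphi$, using bisection for $\bar\kappa^{-1}$ and Cholesky factorization for $G$. Rounding in stereographic coordinates gives rational unit vectors, and we keep the mirrored pairs exact. A polynomial-time computable $\kappa$ has a polynomial modulus of continuity [13, Lemma 2.2]. By Lemma A.1, polynomially many bits preserve the sign of $g_1(x)$ and at least half of its magnitude. This proves the hardness claims.

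It remains to show that, for the hinge loss with $\lambda=0$, the rounded flow stops before time $1$. By Remark 2.1 we may use the points $x_{ik}$ alone, with the kernel $\bar\kappa$. Before rounding, the eigenvalues of their Gram matrix are those of $cP$ together with the numbers $\bar\kappa(1)-\bar\kappa(G_{ii})$. All are at least $\bar\kappa(1)/2$, because $\bar\kappa$ is convex on $[0,1]$. After rounding, all are at least $\bar\kappa(1)/4$.

While the loss is positive, some coefficient has derivative $C$. So the loss decreases at rate $\|\dot\beta\|^2\ge C^2\bar\kappa(1)/4$. At time $\frac12$ the loss is exponentially small by Lemma A.1, so it vanishes before time $1$. This completes the proof of Theorem 3.3. ∎

## C Proof of Theorem 3.4

### C.1 ReLU Integrators Evaluate Quantified Formulas

**Lemma C.1.** *From $\varphi$ one can compute in polynomial time rationals $S\ge1$, $c_i\ge0$ and $A_{ij}$, and bits $\chi_i\in\{0,1\}$, such that the solution of*

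$$
U_i(s)=\chi_is-c_i+\sum_{j<i}A_{ij}\int_0^s(U_j)_+\qquad(1\le i\le n) \tag{9}
$$

*has $U_n\equiv0$, and has $U_{n-1}(S)\ge\frac14$ if $\varphi_N$ is true and $U_{n-1}(S)\le-\frac14$ otherwise.*

*Proof.* We first allow circuits with two kinds of gates: ReLU gates $F_i=(U_i)_+$ and integrators $F_i=\int_0^s(U_i)_+$. Each input $U_i$ is either $s-c$ with $c\ge0$, or a linear combination of earlier gates. All gates vanish for $s\le0$. We use $r=(s-1)_+$ as the time variable, and $s_+-(s-1)_+$ in place of the constant $1$.

**Clocks and clauses.** For $r,c\in[0,4^N]$ and $k\le N$, the function $d_{k,c}=\operatorname{dist}(r-c,4^k\mathbb Z)$ needs $O(N)$ ReLU gates. Start from $|r-c|=\operatorname{dist}(r-c,2\cdot4^N\mathbb Z)$ and iterate

$$
\operatorname{dist}(u,h\mathbb Z)=\tfrac h2-\big|\tfrac h2-\operatorname{dist}(u,2h\mathbb Z)\big|.
$$

A *$k$-block* is an interval $[j4^k,(j+1)4^k]$. Its *core* consists of the points within $\frac14$ of its center. For $k\ge1$, assign $b_k=0,1,1,0$ to its four $(k-1)$-blocks, in order.

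Let $\hat b_k$ be $4(d_{k,0}-4^{k-1})$ clipped to $[0,1]$. It equals $b_k$ on the core of every $0$-block. Represent literals by $\hat b_k$ and $1-\hat b_k$, and let $V_0$ be the sum over clauses of $(1-\text{sum of its literals})_+$.

**Quantifiers.** For $q=1,\dots,4$, let $J_{k,q}=(1-4d_{k,(2q-1)4^k/8})_+$. This is a bump of height $1$ and area $\frac14$ on the core of the $q$-th child of every $k$-block. With $\sigma=(1,1,-1,-1)$, set

$$
V_k=4\sum_{q=1}^4\sigma_q\int_0^s(J_{k,q}-V_{k-1})_+ .
$$

For $0\le s\le1$, each function built from ReLU gates alone is $s$ times its value at $s=1$. So the bumps vanish there, $V_0\ge0$, and all integrators stay at zero.

We claim that $V_k\ge0$, and that on the core of each $k$-block $V_k$ is a constant integer, positive exactly when $\varphi_k$ holds. For $k=0$ this integer is the number of violated clauses.

Assume the claim for $k-1$. Then the integrands vanish outside the cores of the children. Child $q$ changes $V_k$ by $\sigma_q$ if $\varphi_{k-1}$ is false there, and by $0$ otherwise. Children 3 and 4 carry the same bits as children 2 and 1, so they remove exactly what those added. This is the cancellation device of [13]. Hence $V_k$ stays nonnegative and returns to zero at the end of the block. The core of the block lies between the cores of children 2 and 3. There $V_k$ counts the values of $b_k$ for which $\varphi_{k-1}$ is false. By (3), the claim follows.

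The output is $V_N-\frac12$ at $S=1+4^N/2$.

**Removing ReLU gates.** Let the circuit have $m$ gates, and let $B\ge1$ bound the absolute coefficient sum of each input. By induction, all gates are $\Lambda$-Lipschitz on $(-\infty,S]$ with $\Lambda=2^{\mathrm{poly}}$. Replace every ReLU gate by the moving average

$$
\hat F_i(s)=\frac1h\int_{s-h}^s(\hat U_i)_+ ,
$$

where hats denote the modified circuit. In the supremum norm on $(-\infty,S]$,

$$
\|\hat F_i-F_i\|\le h\Lambda+SB\max_{j<i}\|\hat F_j-F_j\|.
$$

So some $h=2^{-\mathrm{poly}}$ changes the output by at most $\frac14$.

Moving averages can be built from delayed copies of integrators. For $0\le k\le m-i+1$, put

$$
U_{i,k}(s)=\hat U_i(s-kh),\qquad I_{i,k}(s)=\int_0^s(U_{i,k})_+ .
$$

For $k\le m-j$, the function $\hat F_j(s-kh)$ equals $I_{j,k}$ or $(I_{j,k}-I_{j,k+1})/h$. Thus each $U_{i,k}$ is either $s-c-kh$ or a linear combination of functions $I_{j,k'}$ with $j<i$. In lexicographic order, these $O(m^2)$ functions form a system (9). Append the output and then the zero function. ∎

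### C.2 Embedding into the Squared Hinge Flow

In this section, $O(\cdot)$ hides factors $2^{\mathrm{poly}(|\varphi|)}$ that do not depend on the small parameter $\delta$. At the end we choose $\delta=2^{-\mathrm{poly}}$. Put $\theta=\delta^3$, $w_i=\theta^i$ and $\mu=\theta^n$.

**The data.** We use the linear kernel on $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$. Let $\beta^\circ=(\frac12,\frac25,\dots,\frac25)$. For $1\le i\le n$ define

$$
\phi_i=e_i-\frac{\chi_iw_i}{2\delta}e_0-\frac{4}{25\delta}\sum_{j>i}A_{ji}\frac{w_j}{w_i}e_j,\qquad
\frac1{k_i}=\langle\beta^\circ,\phi_i\rangle+\mu w_i\Big(\frac{\chi_i}{2\delta}-c_i\Big).
$$

Then $\phi_i=e_i+O(\delta^2)$ and $k_i=\frac52+O(\delta^2)$. The samples are $e_0$, the points $2e_i$, and the points $k_i\phi_i$, all with label $1$. With $\lambda=1$ and $C=\frac12$, the objective is $1$-strongly convex. Its gradient has Lipschitz constant at most $1+4+\frac{25}4+O(\delta^2)<12$.

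Write $\xi=\beta^\circ-\beta$ and $\bar\xi=\xi-\xi_0e_0$. Then $1-\langle\beta,k_i\phi_i\rangle=k_iz_i$, where

$$
z_i=\langle\bar\xi,\phi_i\rangle+\frac{\chi_iw_i}{2\delta}(\mu-\xi_0)-\mu w_ic_i . \tag{10}
$$

As long as all coordinates of $\xi$ exceed $-\frac1{10}$, the samples $e_0$ and $2e_i$ violate the margin. Up to a constant, $L$ then equals $\xi_0^2+\frac52\|\bar\xi\|^2+\frac12\sum_ik_i^2(z_i)_+^2$. The gradient flow of this function is

$$
\dot\xi=-2\xi_0e_0-5\bar\xi-\sum_ik_i^2(z_i)_+\phi_i,\qquad\xi(0)=\beta^\circ. \tag{11}
$$

We check that the solution of (11) stays in this region. It decreases the function above, so $\xi=O(1)$. The $e_0$-component of each $\phi_i$ is nonpositive, so $\xi_0\ge\frac12e^{-2t}$. If $\xi_i=-\frac1{20}$ for some $i\ge1$, then $z_i<0$ and $\dot\xi_i=\frac14+O(\delta^2)>0$. Hence (11) is the flow of $L$ for all time.

**Settling.** Define $t_1$ by $e^{-2t_1}=2\mu$. On $[0,t_1]$ we have $\xi_0\ge\mu$, so (10) gives $z_i\le\langle\bar\xi,\phi_i\rangle$. Therefore

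$$
\frac{d}{dt}\frac12\|\bar\xi\|^2=-5\|\bar\xi\|^2-\sum_ik_i^2(z_i)_+\langle\bar\xi,\phi_i\rangle\le-5\|\bar\xi\|^2 .
$$

It follows that $\bar\xi$ and $(z_i)_+$ are $O(e^{-5t})$. By (11), $\frac{d}{dt}(e^{2t}\xi_0)=O(\delta^2e^{-3t})$. Thus

$$
\xi_0(t_1)=\mu\big(1+O(\delta^2)\big),\qquad\bar\xi(t_1)=O(\mu^{5/2}). \tag{12}
$$

**The computation.** For $t=t_1+\delta s$ with $0\le s\le S$, put

$$
X_0=\frac{1-\xi_0/\mu}{2\delta},\qquad X_i=\frac{\xi_i}{\mu w_i},\qquad Z_i=\frac{z_i}{\mu w_i}\qquad(i\ge1).
$$

By (12), $X(0)=O(\delta)$. Equations (10) and (11) become

$$
\begin{aligned}
Z_i&=X_i+\chi_iX_0-c_i-\frac4{25\delta}\sum_{j>i}A_{ji}\frac{w_j^2}{w_i^2}X_j,\\
X_0'&=1-2\delta X_0-\sum_i\frac{k_i^2\chi_iw_i^2}{4\delta}(Z_i)_+,\\
X_i'&=\sum_{1\le j<i}\frac{4k_j^2}{25}A_{ij}(Z_j)_+-5\delta X_i-\delta k_i^2(Z_i)_+ .
\end{aligned}
$$

This vector field differs by $O(\delta)(1+\|X\|)$ from that of the triangular system

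$$
X_0'=1,\qquad X_i'=\sum_{1\le j<i}A_{ij}(X_j+\chi_jX_0-c_j)_+ .
$$

The solution of the triangular system from zero is $X^*_0=s$ and $X_i^*=U_i-\chi_is+c_i$. It is $O(1)$ on $[0,S]$.

Let $[0,s_*]$ be the longest initial subinterval of $[0,S]$ on which $\|X-X^*\|\le1$, and let $\Delta_i$ be the supremum of $|X_i-X_i^*|$ there. Integration gives

$$
\Delta_0=O(\delta),\qquad\Delta_i\le O(\delta)+O(1)\max_{j<i}\Delta_j ,
$$

with constants independent of $i$. Since $n$ is polynomial, iterating gives $\Delta_i=O(\delta)$. For small $\delta$ this forces $s_*=S$. We use the triangular structure here because Grönwall's inequality would lose a doubly exponential factor.

**The prediction.** Take $x=e_n-e_{n-1}$ and $T=t_1+\delta S$. The last two functions in Lemma C.1 have $\chi_i=c_i=0$, so

$$
g_T(x)=\xi_{n-1}-\xi_n=\mu w_{n-1}\big(U_{n-1}(S)+O(\delta)\big).
$$

For a suitable $\delta=2^{-\mathrm{poly}}$, this has magnitude at least $\mu w_{n-1}/8$ and is positive exactly when $\varphi_N$ is true. The data are rational and $T$ is polynomially bounded. Since $\dot\xi=O(1)$, we may round $T$ to polynomially many bits. Remark 2.1 transfers the instance to $\Theta$. ∎

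## D Upper Bounds in Theorem 3.5

Approximate the kernel matrix of the $n+1$ points, add a small multiple of the identity, and factor it approximately. By Lemma A.1, we may then assume that all features are rational vectors in $\mathbb R^{n+1}$. Write $\psi_i=y_i\Phi(x_i)$.

### D.1 Polynomial Space

Run $b_{k+1}=b_k-h\,G_k+\eta_k$ from $b_0=0$. Here $G_k\in\partial L(b_k)$ is arbitrary, and $\eta_k$ is a rounding error of norm at most $h^2$. Let $b(t)$ be the linear interpolation with $b(kh)=b_k$.

While $\|b(t)-\beta_t\|\le1$, all subgradients involved have norm $\mathrm{poly}(n,p)$. So $\|b(t)-b_k\|\le\mathrm{poly}(n,p)\,h$ during step $k$. Monotonicity of $\partial L$ gives $\langle G_k+\dot\beta_t,\,b_k-\beta_t\rangle\ge0$. Hence

$$
\frac{d}{dt}\frac12\|b(t)-\beta_t\|^2=\big\langle-G_k-\dot\beta_t+\eta_k/h,\ b(t)-\beta_t\big\rangle\le\mathrm{poly}(n,p)\,h .
$$

For small $h$, the error on $[0,T]$ is therefore at most $\mathrm{poly}(n,p)\sqrt h$. Taking $h=2^{-\mathrm{poly}}$ decides PREDICT while storing only one iterate and a counter. Taking $h=\gamma^2/\mathrm{poly}(n,p)$ gives the claim of Section 4.2.

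### D.2 Polynomial Time for the Squared and Logistic Losses

For the squared loss, the flow is an affine system. For the logistic loss, introduce $\sigma_i=(1+e^{\langle\beta,\psi_i\rangle})^{-1}$. Then

$$
\dot\beta=-\lambda\beta+C\sum_i\sigma_i\psi_i,\qquad\dot\sigma_i=-\sigma_i(1-\sigma_i)\langle\dot\beta,\psi_i\rangle .
$$

In both cases we have $\dot z=f(z)$, where $f$ is a rational polynomial map of degree at most $3$. The solution has norm $\mathrm{poly}(n,p)$ on $[0,T]$.

Choose $\Lambda=\mathrm{poly}(n,p)$ to bound $f$ and its Lipschitz constant, in the maximum norm, at all complex points within distance $2$ of the trajectory. Start from any point within distance $1$ of the trajectory. By the Cauchy–Picard theorem, the solution is holomorphic for $|t|<1/\Lambda$ and moves by at most $1$ there. By Cauchy's estimate, its $k$-th Taylor coefficient has norm at most $\Lambda^k$ for $k\ge1$. So the Taylor polynomial of degree $q$ has error at most $2^{-q}$ on a step of length at most $1/(2\Lambda)$.

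The coefficients can be computed exactly by matching powers of $t$ in $\dot z=f(z)$. The $k$-th is $1/k!$ times an integer polynomial of degree $O(k)$ in the starting point and the coefficients of $f$. Together with the bound $\Lambda^k$, this shows that it has polynomial bit length.

After each step, round $\beta$ and recompute $\sigma$ from it to $q$ bits. Each step adds an error of at most $\mathrm{poly}(n,p)\,2^{-q}$ to $\beta$. Later steps do not amplify it, because the exact flow is nonexpansive. There are $\lceil2\Lambda T\rceil$ steps, so $q=p+O(\log(np))$ suffices. ∎
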